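\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,bm,indentfirst}
\usepackage[margin=1in]{geometry}
\def\bbeta{{\bm\beta}}
\def\btheta{{\bm\theta}}
\def\bx{{\bm x}}
\def\bz{{\bm z}}
\def\bmm{{\bm m}}
\def\cL{{\mathcal L}}
\def\Ai{{\rm Ai}}

\begin{document}

\title{\large\bf Estimation of Pair-Specific Treatment Effects for Heterogeneous Matched Pairs Data with an Unknown Log-Concave Link:\\ A Sharp Threshold at Scale $n^{1/5}$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Treatment effects for binary matched pairs with large group effects have been estimated by assuming normal errors. This article determines what can be learned when the errors are only known to be log-concave. We assume that the group effects have a smooth density, with nonzero log-curvature at the origin and scale of known order $\sigma\to\infty$, and that the covariates have a known design density with unbounded support and a nonzero coefficient. With $n$ pairs, the latent coefficients can be estimated uniformly consistently if and only if $\sigma=o(n)$. The effect of treatment on a subject's response probability can be so estimated if and only if $\sigma=o(n^{1/5})$. For $\sigma\asymp n^\alpha$ with $1/5\le\alpha<1$, the shortest honest confidence intervals for this effect have length of exact order $(\log n)^{-1/2}$ even when the probit model is true, except possibly at two values of the treatment coefficient. For $\alpha<1/5$ their length under the probit model is polynomially small. A second control in each matched set moves the consistency threshold from $n^{1/5}$ back to $n$.
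\end{abstract}

\section{Introduction}

A medical study of twins or other matched subjects usually aims to find how much a treatment changes a subject's chance of responding. Let $A$ and $B$ be the members of a pair, with covariates $\bx^A,\bx^B\in\mathbb R^k$, and let $D=1$ if $A$ is treated and $D=0$ if $B$ is treated. A standard model for the binary responses is
\begin{equation}
Y^A=I(\bbeta'\bx^A+\lambda D+\tau+\epsilon^A>0),\qquad
Y^B=I(\bbeta'\bx^B+\lambda(1-D)+\tau+\epsilon^B>0),\label{M}
\end{equation}
where $\tau$ is an unobserved group effect and the errors have mean $0$ and variance $1$. Write $\btheta=(\bbeta',\lambda)'$.

When $\tau$ is spread over a large scale $\sigma$, the average treatment effect is nearly zero whatever $\lambda$ is. Building on Gao {\it et al.} (2017), Wang {\it et al.} (2017) therefore estimated $\btheta$ itself. They assumed normal errors and $\sigma\asymp n^\alpha$, and obtained consistency for $0<\alpha<1$ and asymptotic normality at rate $n^{-1/4}$ for $\alpha=1/2$. Their method needs no parametric model for $\tau$. It is natural to ask whether the parametric model for the errors can be removed as well.

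The coefficient $\lambda$ is measured on a latent scale, and its meaning for a patient depends on the link $F$, the distribution function of $-\epsilon^A$. A subject who responds with probability $p$ under control, given the covariates and $\tau$, responds under treatment with probability
\begin{equation}
R=F\{F^{-1}(p)+\lambda\}.\label{R}
\end{equation}
Thus $R-p$ and $R/p$ are the pair-specific risk difference and risk ratio. We fix $p\in(0,1)$ and put $q=\Phi^{-1}(p)$. In the probit model $R=\Phi(q+\lambda)$, so estimating $R$ is the same problem as estimating $\lambda$.

Several authors have studied unknown links when the distribution of $\tau$ does not change with $n$. Manski (1987) estimated $\btheta$ up to scale under unrestricted group effects, and Chamberlain (2010) showed that in that setting two responses give positive information only for the logistic link. If $\tau$ is independent of the covariates, the lemma of Kotlarski (1967) separates the distribution of $\tau$ from that of the errors; see Li and Vuong (1998) for continuous responses. The closest result to ours is due to Fosgerau and Nielsen (2010), who estimated both distributions and the coefficients consistently from binary panels. These results do not say how the required sample size depends on the heterogeneity.

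We answer this question for log-concave errors, under the design and smoothness assumptions of Section 2. Normality is not needed for consistent estimation of $\btheta$, which is possible exactly when $n/\sigma\to\infty$. Consistent estimation of $R$ is possible exactly when $n/\sigma^5\to\infty$. Between these thresholds, an interval for $R$ that is valid without normality shrinks only logarithmically under the probit model, provided $\lambda\notin\{0,-2q\}$. At $\sigma\asymp\sqrt n$, the length $n^{-1/4}$ of Wang {\it et al.} (2017) becomes exactly $(\log n)^{-1/2}$ in order.

Several tools are classical. That an autocorrelation loses the Fourier phase while a triple correlation retains it is familiar in optics (Bartelt {\it et al.}, 1984). Our weighting by the design density follows Lewbel (2000), and our two-point argument for intervals follows Low (1997). The logarithmic upper bound uses Sapogov's stability theorem for Cram\'er's characterization of the normal law, whose order is sharp for general summands (Maloshevskii, 1968; see Bobkov {\it et al.}, 2015). Our lower bound needs a different example, because the errors must be identically distributed, log-concave, and matched to the slope of the density of $\tau$.

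Section 2 gives the estimator and the two thresholds. Section 3 gives the examples behind the lower bounds. Section 4 applies the results to confidence intervals and study design, and Section 5 concludes. All proofs are in the Appendix.

\section{Model and Estimator}

We observe $n$ independent copies of $(D,Y^A,Y^B,\bx^A,\bx^B)$ from Model (\ref{M}). The variables $(\bx^A,\bx^B)$, $D$, $\tau$, $\epsilon^A$, $\epsilon^B$ are mutually independent, and the two errors have the same distribution. Put $\bz=\bx^A-\bx^B$ and $\bmm=(\bx^A+\bx^B)/2$, and fix a constant $M\ge10$.

\medskip
{\bf Assumption 1.} The design is fixed and known, and $0<P(D=1)<1$. The vector $(\bz,\bmm)$ has finite sixth moments and a density $f_x(\bz,\bmm)\ge M^{-1}e^{-M|\bz|^2}$ on $\mathbb R^k\times[-1,1]^k$.

\medskip
{\bf Assumption 2.} The group effect has density $\sigma^{-1}h(u/\sigma)$, where $\sigma=\sigma_n\to\infty$ is given. The unknown density $h$ has three continuous derivatives and satisfies
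$$
\max_{0\le j\le3}\|h^{(j)}\|_\infty<M,\qquad h(0)>1/M,\qquad |(\log h)''(0)|>1/M.
$$

{\bf Assumption 3.} The unknown link $F$ has a log-concave density with mean $0$ and variance $1$. The coefficients satisfy $|\btheta|<M$ and $|\beta_1|>1/M$.

\medskip
For $M$ large enough, Assumption 1 holds for any nondegenerate normal covariates. Assumption 2 allows normal, Student and Cauchy group effects. It specifies only the order of their scale, since a constant factor or a bounded location can be absorbed into $h$. Assumption 3 includes the standardized probit, logit, log-log and complementary log-log links.

Let $\Omega$ be the set of all $\omega=(\btheta,F,h)$ satisfying these assumptions, and let $P_\omega$ be the law of one observation. An estimator is {\it uniformly consistent} if its error tends to zero in probability uniformly over $\Omega$. Errors in $F$ are measured in the supremum norm.

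For a rectangle $J\subset\mathbb R^k\times[-1,1]^k$, a value $d\in\{0,1\}$ and a sign, define
$$
\hat S(J,d,\pm)=\frac{\sigma}{n}\sum_{i=1}^n
\frac{e^{-M|\bz_i|^2}\,I\{(\bz_i,\bmm_i)\in J,\ D_i=d,\ Y_i^A-Y_i^B=\pm1\}}{f_x(\bz_i,\bmm_i)\,P(D=d)}.
$$
Let $S_\omega=E_\omega\hat S$, and let $\|\cdot\|$ be the supremum over $(J,d,\pm)$. We choose $\hat\omega=(\hat\btheta,\hat F,\hat h)\in\Omega$ with
\begin{equation}
\|\hat S-S_{\hat\omega}\|\le\inf_{\omega\in\Omega}\|\hat S-S_\omega\|+1/n,\label{EST}
\end{equation}
and set $\hat R=R(\hat\omega)$. Searching over a countable dense subset makes this choice measurable.

\medskip
{\bf Theorem 1.} (Coefficients) Let Assumptions 1--3 hold. If $\sigma/n\to0$, then $\hat\btheta$ is uniformly consistent. Otherwise no estimator of $\lambda$ is uniformly consistent.

\medskip
The range $\alpha<1$ of Wang {\it et al.} (2017) thus remains attainable with an unknown link, and it cannot be enlarged. The range for the treatment effect on the probability scale is much smaller.

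\medskip
{\bf Theorem 2.} (Treatment effect) Let Assumptions 1--3 hold. If $\sigma^5/n\to0$, then $\hat R$ and $\hat F$ are uniformly consistent. Otherwise neither $R$ nor $F$ has a uniformly consistent estimator.

\medskip
The exponent has the following informal explanation. About $n/\sigma$ pairs are discordant, and their group effects lie in a region where the density of $\tau$ is almost flat. If it were exactly flat, these pairs would reveal only the law of $\epsilon^A-\epsilon^B$, which is unchanged when the errors are reflected. The slope of the density has relative size $1/\sigma$, and one might expect it to resolve this ambiguity once $n\gg\sigma^3$. It does not, because an exponential density leaves an exact ambiguity of the same kind. The first information comes from the curvature of $\log h$. This has relative size $\sigma^{-2}$ and is visible only if $(n/\sigma)\sigma^{-4}\to\infty$.

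\section{Examples}

Write $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. In both examples below, $h_n$ differs from $h$ only in location and scale. The lower bounds therefore persist if, for instance, the group effects are known to be normal.

The first example compares the complementary log-log link with the log-log link,
$$
F_0(u)=1-\exp\{-e^{\pi u/\sqrt6-\gamma_0}\},\qquad F_1(u)=1-F_0(-u),
$$
where $\gamma_0$ is Euler's constant.

\medskip
{\bf Theorem 3.} (Reflected link) Let Assumption 1 hold and let $\omega_0=(\btheta,F_0,h)\in\Omega$. There are $\omega_n=(\btheta_n,F_n,h_n)\in\Omega$ such that $\btheta_n\to\btheta$, $F_n\to F_1$ uniformly, and
$$
H^2(P_{\omega_n},P_{\omega_0})=O(\sigma^{-5}).
$$

With $\Lambda=e^{\pi\lambda/\sqrt6}$, the two links give $R=1-(1-p)^\Lambda$ and $R=p^{1/\Lambda}$. For $p=0.01$ and $\Lambda=2$, the risk ratios are $1.99$ and $10$. Telling these two situations apart takes at least a constant times $\sigma^5$ pairs.

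Reflection does not change the probit link, so a second example is needed there. It is a slightly skewed log-concave density built from the Airy function.

\medskip
{\bf Theorem 4.} (Undetectable departure from the probit) Let Assumption 1 hold and let $\omega_0=(\btheta,\Phi,h)\in\Omega$. Suppose that $n=O(\sigma^5)$ and $\sigma/n\to0$, and put $\kappa_n=\{7\log(n/\sigma)\}^{-1/2}$. There are $\omega_n=(\btheta_n,F_n,h_n)\in\Omega$ such that the total variation distance between $P_{\omega_n}^n$ and $P_{\omega_0}^n$ tends to zero, while
$$
R(\omega_n)-R(\omega_0)=-\frac{\kappa_n}{6}\,\lambda(\lambda+2q)\,\phi(\lambda+q)+o(\kappa_n).
$$

\section{Applications}

\subsection{Confidence intervals when the probit model is true}

Fix $\gamma\in(0,1/2)$. A sequence of intervals $I_n$ is {\it honest} if
$$
\liminf_{n\to\infty}\ \inf_{\omega\in\Omega}P_\omega^n\{R(\omega)\in I_n\}\ge1-\gamma.
$$
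Theorem 2 concerns the worst link, and leaves open whether an honest interval can be short when the errors happen to be normal. Let $C_0$ be the constant of Lemma A1. Let $\hat I_n$ be the smallest closed interval, possibly empty, that contains $R(\omega)$ for every $\omega\in\Omega$ with $\|\hat S-S_\omega\|<C_0\gamma^{-1}\sqrt{\sigma/n}$.

\medskip
{\bf Theorem 5.} (Optimal length) Let Assumptions 1--3 hold, with $\sigma\asymp n^\alpha$ and $0<\alpha<1$. Then $\hat I_n$ is honest, and the following hold at each $\omega_0=(\btheta,\Phi,h)\in\Omega$.
\begin{description}
\item (a) If $\alpha<1/5$, then $E_{\omega_0}|\hat I_n|=O(n^{-\zeta})$ for some $\zeta>0$.
\item (b) If $\alpha\ge1/5$, then $E_{\omega_0}|\hat I_n|=O\{(\log n)^{-1/2}\}$.
\item (c) If $\alpha\ge1/5$, then every honest $I_n$ satisfies
$$
\liminf_{n\to\infty}\sqrt{\log n}\;E_{\omega_0}|I_n|\ \ge\ \frac{(1-2\gamma)\,|\lambda(\lambda+2q)|\,\phi(\lambda+q)}{6\sqrt{7(1-\alpha)}}.
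$$
\end{description}

Parts (b) and (c) give the exact order whenever $\lambda\notin\{0,-2q\}$. For $p=1/2$ this only requires $\lambda\ne0$.

For such $\lambda$, take $\alpha=1/2$ and consider any interval whose endpoints are within $O_p(n^{-1/4})$ of $R(\omega_0)$ under $\omega_0$. The Wald interval based on the limit theorem of Wang {\it et al.} (2017) is of this kind. Its coverage tends to zero under the sequence $\omega_n$ of Theorem 4, and no specification test has asymptotic power above its level against that sequence.

\subsection{Adding a second control}

Suppose that each set has a third, untreated member with response $Y^C=I(\bbeta'\bx^C+\tau+\epsilon^C>0)$. Here $\epsilon^C$ is a further independent copy of the error, and $(\bx^A,\bx^B,\bx^C)$ is independent of $D$, $\tau$ and the errors.

\medskip
{\bf Theorem 6.} (Matched triples) Let Assumptions 1--3 hold. Suppose also that $(\bx^A,\bx^B,\bx^C)$ has finite second moments and a fixed, known, everywhere positive density. Then $R$ and $F$ have uniformly consistent estimators based on $n$ triples if and only if $\sigma/n\to0$.

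\medskip
Thus one more subject per set lowers the order of the required number of sets from $\sigma^5$ to $\sigma$.

\section{Conclusion}

Under Assumptions 1--3, normality can be dropped over the whole range $\sigma=o(n)$ if the aim is consistent estimation of the latent coefficients. For the pair-specific treatment effect it can be dropped exactly when $\sigma=o(n^{1/5})$. For $1/5\le\alpha<1$ and $\lambda\notin\{0,-2q\}$, the polynomial precision of a probit analysis rests on a feature of the link that the pairs can check only to order $(\log n)^{-1/2}$. We have not determined the best exponent in Theorem 5(a) or the best constant in Theorem 5(c). The estimator (\ref{EST}) serves to show that the bounds are attained, and we do not claim that it is easy to compute.

\section*{Appendix. Proofs}

Throughout, $n$ is large, and $C,c,\zeta$ are positive constants that may change from line to line. In the upper bounds they depend only on $M$, $p$ and the design, and in Theorem 5 also on $\gamma$ and the sequence $\sigma_n$.

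A log-concave density with mean $0$ and variance $1$ is bounded by $1$ and puts mass at most $e^{1-u}$ outside $[-u,u]$ (Lov\'asz and Vempala, 2007, Section 5). Nondegenerate weak limits of log-concave laws are log-concave (Cule and Samworth, 2010). Hence the links in Assumption 3 form a compact set in the supremum norm. Each is continuous and strictly increasing on its support, so $R$ is a continuous function of $(\lambda,F)$.

We also use two standard bounds (Tsybakov, 2009, Section 2.4). The total variation distance between $P^n$ and $Q^n$ is at most $\{nH^2(P,Q)\}^{1/2}$. The error probabilities of any test between them sum to at least $\frac12\{1-H^2(P,Q)/2\}^{2n}$. In particular, no test is consistent along a subsequence on which $nH^2$ is bounded.

\medskip
{\bf Lemma A1.} There is a constant $C_0$ such that $\sup_{\omega\in\Omega} E_\omega\|\hat S-S_\omega\|\le C_0\sqrt{\sigma/n}$.

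\medskip
{\bf Proof:} The density of $\tau$ is at most $M/\sigma$, so $P(Y^A\ne Y^B)\le C/\sigma$. For each $d$ and each sign, the summands of $\hat S$ are indicators of rectangles multiplied by one fixed function, and this function is at most $C\,I(Y^A\ne Y^B)$. For such a Vapnik--Chervonenkis class, the expected supremum of the centered sample mean is at most $Cn^{-1/2}$ times the $L^2$ norm of the envelope (van der Vaart and Wellner, 1996, Theorem 2.14.1). This gives the bound $C\sigma n^{-1/2}\sigma^{-1/2}$. $\Box$

\medskip
Let $V_1,V_2$ be independent with distribution $F$, and put $\Delta=V_1-V_2$ and $\bar V=(V_1+V_2)/2$. Define
$$
K_t(v)=P(V_1-t/2<v<V_2+t/2),\qquad \psi_j(t)=\int v^jK_t(v)\,dv.
$$
Then $\int|v|^jK_t(v)\,dv\le C(1+|t|)^{j+1}$ for $j\le3$, and
$$
\psi_0(t)=E(t-\Delta)_+,\qquad \psi_1(t)=E\{\bar V(t-\Delta)_+\}.
$$
Both functions are $1$-Lipschitz. Exchanging $V_1$ and $V_2$ gives
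\begin{equation}
\psi_0(t)-\psi_0(-t)=t,\qquad \psi_1(t)-\psi_1(-t)=E\{\bar V(t-\Delta)\}=0.\label{ODD}
\end{equation}
The tail bound and the Cauchy--Schwarz inequality then give
\begin{equation}
\psi_0(-|t|)\le Ce^{-c|t|},\qquad |\psi_1(t)|\le C\,P(\Delta>|t|)^{1/2}\le C\,\psi_0(1-|t|)^{1/2}.\label{TAIL}
\end{equation}

Now consider two points $\omega,\omega^*\in\Omega$ with $\|S_\omega-S_{\omega^*}\|\le\varepsilon$, and mark quantities belonging to $\omega^*$ by a star. Put
$$
T=\bbeta'\bz+\lambda(2d-1),\qquad h_j=h^{(j)}\Big(-\frac{\lambda}{2\sigma}\Big),\qquad \rho=h_0^*/h_0\in[c,C],
$$
$$
\delta_0=\varepsilon+\sigma^{-1},\qquad \delta_1=\sigma^2\varepsilon+\sigma^{-1},\qquad
\chi_j(t)=\rho^{-j-1}\psi_j(\rho t)-\psi_j^*(t)\quad(j=0,1).
$$
The first term of $\chi_j$ is the function $\psi_j$ for the law of $V_1/\rho$. By (\ref{ODD}) and (\ref{TAIL}), each $\chi_j$ is even and $C$-Lipschitz, with $|\chi_j(t)|\le Ce^{-c|t|}$.

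Let $\varphi$ and $\varphi_*$ be the characteristic functions of $V_1/\rho$ and $V_1^*$. The second derivatives of $\psi_0$ and $\psi_1$ are the measures $P(\Delta\in dt)$ and $E(\bar V;\Delta\in dt)$. Taking Fourier transforms therefore yields
\begin{equation}
-s^2\!\int e^{ist}\chi_0(t)\,dt=|\varphi(s)|^2-|\varphi_*(s)|^2,\qquad
-s^2\!\int e^{ist}\chi_1(t)\,dt={\rm Im}(\varphi'\bar\varphi-\varphi_*'\bar\varphi_*)(s).\label{FT}
\end{equation}
Finally, for a function $G(\bz,d)$ define the seminorm
$$
N[G]=\max_d\sup_J\Big|\int_JG(\bz,d)e^{-M|\bz|^2}d\bz\Big|,
$$
where $J$ runs over rectangles in $\mathbb R^k$.

\medskip
{\bf Lemma A2.} We have $|\btheta-\rho\btheta^*|\le C\delta_0$, and $N[\chi_j(T^*)]\le C\delta_j$ for $j=0,1$.

\medskip
{\bf Proof:} Put $\xi=\bbeta'\bmm$. For $\bmm\in[-1,1]^k$, Taylor's formula gives
\begin{eqnarray*}
\lefteqn{\sigma P(Y^A-Y^B=\pm1\mid\bz,\bmm,D=d)=\int K_{\pm T}(v)\,h\Big(\frac{v-\xi-\lambda/2}{\sigma}\Big)dv}\\
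&=&h_0\psi_0+\frac{h_1}{\sigma}(\psi_1-\xi\psi_0)+\frac{h_2}{2\sigma^2}(\psi_2-2\xi\psi_1+\xi^2\psi_0)+O\{\sigma^{-3}(1+|T|)^4\},
\end{eqnarray*}
with each $\psi_j$ evaluated at $\pm T$. Subtract the corresponding expansion for $\omega^*$, and integrate against $e^{-M|\bz|^2}$ over a rectangle in $\bz$. Since $T$ does not involve $\bmm$, the main terms form a quadratic polynomial in $\bmm$. Its integral over every subrectangle of $[-1,1]^k$ is $O(\varepsilon+\sigma^{-3})$. By equivalence of norms in finite dimensions, so are its coefficients. Put
$$
U_0=h_0\psi_0+\sigma^{-1}h_1\psi_1,\qquad U_1=\beta_1(h_1\psi_0+\sigma^{-1}h_2\psi_1),\qquad U_2=\beta_1^2h_2\psi_0.
$$
The coefficients of $1$, $m_1$ and $m_1^2$ show that
\begin{equation}
N[U_j(\pm T)-U_j^*(\pm T^*)]\le Cr_j,\qquad r_0=\varepsilon+\sigma^{-2},\quad r_1=\delta_1/\sigma,\quad r_2=\delta_1.\label{U}
\end{equation}

By (\ref{ODD}), $U_j(T)-U_j(-T)=\beta_1^jh_jT$. On linear functions of $(\bz,2d-1)$, $N$ is a norm. Writing $w_j=\beta_1^{j+1}h_j$, we obtain
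\begin{equation}
|h_0\btheta-h_0^*\btheta^*|\le Cr_0,\qquad |w_j-w_j^*|\le Cr_j\quad(j=0,1,2).\label{W}
\end{equation}
The first inequality gives $|\btheta-\rho\btheta^*|\le C\delta_0$, and hence $|T-\rho T^*|\le C\delta_0(1+|\bz|)$. Dividing (\ref{U}) for $j=0$ by $h_0^*$ and using the Lipschitz property of $\psi_0$ gives $N[\chi_0(T^*)]\le C\delta_0$.

For $\chi_1$ we use the identity
$$
\sigma(w_0U_1-w_1U_0)=W\psi_1/\beta_1^2,\qquad W=w_0w_2-w_1^2=\beta_1^4h_0^2\,(\log h)''\Big(-\frac{\lambda}{2\sigma}\Big).
$$
The numbers $w_j$ and $N[U_j(T)]$ are bounded, and $r_0\le r_1$. So (\ref{U}) and (\ref{W}) imply
$$
N[W\psi_1(T)/\beta_1^2-W^*\psi_1^*(T^*)/\beta_1^{*2}]\le C\delta_1,\qquad |W-W^*|\le C\delta_1.
$$
Assumptions 2 and 3 give $|W|\ge c$, so $N[\psi_1(T)/\beta_1^2-\psi_1^*(T^*)/\beta_1^{*2}]\le C\delta_1$. Replacing $\beta_1$ by $\rho\beta_1^*$ and $T$ by $\rho T^*$ costs at most $C\delta_0\le C\delta_1$. $\Box$

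\medskip
{\bf Lemma A3.} Let $\omega,\omega^*$ and $\varepsilon$ depend on $n$. If $\varepsilon\to0$, then $\rho\to1$ and $\btheta-\btheta^*\to0$. If $\sigma^2\varepsilon\to0$, then also $\|F-F^*\|_\infty\to0$ and $R-R^*\to0$.

\medskip
{\bf Proof:} Every subsequence has a further subsequence along which $\btheta,\btheta^*,\rho,F,F^*$ converge. We use the same symbols for the limits. The functions $\chi_j$ converge pointwise by the uniform tail bound. If $\delta_j\to0$, then Lemma A2 and dominated convergence give $N[\chi_j(T^*)]=0$ in the limit. Since $\chi_j$ is continuous and $T^*$ takes every real value, $\chi_j\equiv0$.

For $j=0$, (\ref{FT}) gives $|\varphi|=|\varphi_*|$. Comparing variances gives $\rho=1$, so $\btheta=\btheta^*$. If also $\chi_1\equiv0$, note that ${\rm Im}(\varphi'\bar\varphi)=|\varphi|^2(\arg\varphi)'$ near the origin. Then (\ref{FT}) shows that $\varphi=\varphi_*$ near the origin. Both functions are analytic in a strip around the real line, so $F=F^*$ and $R=R^*$. $\Box$

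\medskip
{\bf Proof of Theorem 1:} By (\ref{EST}) and Lemma A1, $\|S_{\hat\omega}-S_\omega\|=O_p(\sqrt{\sigma/n})$ uniformly over $\Omega$. Lemma A3 applies to arbitrary sequences of parameter points, so it gives uniform consistency when $\sigma/n\to0$.

For the converse, take any two fixed points of $\Omega$ with the same $h$, and generate their observations from the same covariates, $D$ and $\tau$. The responses can differ only if $|\tau|$ is at most an integrable random variable that is independent of $\tau$. This event has probability $O(1/\sigma)$, so $H^2=O(1/\sigma)$. Unless $\sigma/n\to0$, $nH^2$ is bounded along a subsequence. Choosing two points with different $\lambda$ completes the proof. $\Box$

\medskip
{\bf Proof of Theorem 2:} We have $\sigma^2\|S_{\hat\omega}-S_\omega\|=O_p(\sqrt{\sigma^5/n})$ uniformly over $\Omega$, so Lemma A3 gives the first assertion.

The functions $1-(1-p)^\Lambda$ and $p^{1/\Lambda}$ are analytic in $\Lambda>0$, and they approach $1$ at different speeds as $\Lambda\to\infty$. Hence they differ at some admissible $\lambda$. For this $\lambda$, Theorem 3, proved below, gives points $\omega_n,\omega_0$ whose values of $R$ and of $F$ stay apart. Unless $\sigma^5/n\to0$, $nH^2(P_{\omega_n},P_{\omega_0})$ is bounded along a subsequence. $\Box$

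\medskip
For the examples, fix $\btheta$ and $h$, and put
$$
\nu=\frac{h'(0)}{\sigma h(0)},\qquad \|g\|_*=\int e^{|v|}|g(v)|\,dv,\qquad \cL_g(s)=\int e^{sv}g(v)\,dv.
$$
Let $P_g$ be the law of one observation when the link has density $g$, not necessarily standardized. Let $\tilde g$ be a real function, possibly signed, with $\int\tilde g=1$ and $\|\tilde g\|_*<\infty$. We call $\tilde g$ a {\it partner} of a density $g_0$ if
\begin{equation}
\cL_{\tilde g}(s)\cL_{\tilde g}(\nu-s)=\cL_{g_0}(s)\cL_{g_0}(\nu-s)\qquad(s\in\mathbb C,\ |{\rm Re}\,s|\le1/2),\label{P}
\end{equation}
and if, in the case $\nu=0$, the two have the same first moment.

\medskip
{\bf Lemma A4.} Let $g_0$ be an everywhere positive density with $\|g_0\|_*<\infty$. Let $g_n$ be densities with $\|g_n\|_*=O(1)$, and let $\tilde g_n$ be partners of $g_0$ with $\eta_n=\|g_n-\tilde g_n\|_*\le1$. Then
$$
H^2(P_{g_n},P_{g_0})=O(\sigma^{-5}+\eta_n/\sigma).
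$$
If in addition $\eta_n\to0$ and $\|g_n-g_0\|_*\to0$, then $O$ can be replaced by $o$.

\medskip
{\bf Proof:} Put $a=\bbeta'\bx^A+\lambda D$, $b=\bbeta'\bx^B+\lambda(1-D)$ and $L=1+|a|+|b|$, so that $EL^6<\infty$. Choose $c_0>0$ with $h\ge h(0)/2$ on $[-2c_0,2c_0]$. The event $L>c_0\sigma$ contributes $O(\sigma^{-6})$ to $H^2$. We now condition on covariates and $D$ with $L\le c_0\sigma$.

Let $w(u)=h(0)e^{\nu u}$. This function and $h(u/\sigma)$ have the same value and derivative at $0$. Therefore
\begin{equation}
|h(u/\sigma)-w(u)|\le C\sigma^{-2}u^2e^{|\nu u|},\qquad
\big\{\sqrt{h(u/\sigma)}-\sqrt{w(u)}\big\}^2\le C\sigma^{-4}u^4e^{3|\nu u|}.\label{HW}
\end{equation}
Since $|\nu|L\le C$ and $\nu\to0$, we also have
\begin{equation}
\int_{|u|\le L+|v|+|v'|}|u|^je^{3|\nu u|}du\le CL^{j+1}e^{|v|+|v'|}\qquad(0\le j\le4).\label{INT}
\end{equation}

{\it Discordant responses.} The conditional probability of $(Y^A,Y^B)=(1,0)$ is $Q_g/\sigma$, where
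$$
Q_g=\iiint I(v-a<u<v'-b)\,g(v)g(v')\,h(u/\sigma)\,du\,dv\,dv'.
$$
Let $Q_g^0$ be the same integral with $w(u)$ in place of $h(u/\sigma)$. It converges absolutely by (\ref{INT}), also for signed $g$. With $g^\nu(v)=e^{\nu v/2}g(v)$, the substitution $v=y+u$, $v'=y'+u$ gives
$$
Q_g^0=h(0)\int_{y<a}\int_{y'>b}e^{-\nu(y+y')/2}\Big\{\int g^\nu(y+u)g^\nu(y'+u)\,du\Big\}dy'dy.
$$
The inner integral is a function of $y-y'$ with Fourier transform $\cL_g(\nu/2+is)\cL_g(\nu/2-is)$. Hence (\ref{P}) gives $Q^0_{\tilde g_n}=Q^0_{g_0}$, and then (\ref{INT}) gives $|Q^0_{g_n}-Q^0_{g_0}|\le CL\eta_n$.

For $g=g_0$ or $g=g_n$, the numbers $\sqrt{Q_g}$ and $\sqrt{Q^0_g}$ are the $L^2$ norms of $\sqrt{h(u/\sigma)}$ and $\sqrt{w(u)}$ under one positive measure. The triangle inequality, (\ref{HW}) and (\ref{INT}) show that their squared difference is at most $C\sigma^{-4}L^5$. Using also $(\sqrt x-\sqrt y)^2\le|x-y|$, we get
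\begin{equation}
\big(\sqrt{Q_{g_n}}-\sqrt{Q_{g_0}}\big)^2\le CL^5(\sigma^{-4}+\eta_n).\label{D1}
\end{equation}
Applying the first bound in (\ref{HW}) to the difference of $Q_{g_n}-Q^0_{g_n}$ and $Q_{g_0}-Q^0_{g_0}$ gives
\begin{equation}
|Q_{g_n}-Q_{g_0}|\le C\sigma^{-2}L^3\|g_n-g_0\|_*+CL\eta_n.\label{D2}
\end{equation}
The response $(0,1)$ is handled by exchanging $a$ and $b$. By (\ref{D1}), the discordant responses contribute $O(\sigma^{-5}+\eta_n/\sigma)$ to $H^2$.

For fixed $a,b$, the number $Q_{g_0}$ is bounded away from zero because $g_0>0$. Under the additional hypotheses, (\ref{D2}) therefore shows that the left side of (\ref{D1}), divided by $\sigma^{-4}+\eta_n$, tends to zero pointwise. It is dominated by $CL^5$, so the contribution is then $o(\sigma^{-5}+\eta_n/\sigma)$.

{\it Concordant responses.} The conditional probability of $Y^A=1$ is
$$
\int_0^\infty h(y)\,dy-\frac1\sigma\int g(v)\int_0^{v-a}h(u/\sigma)\,du\,dv.
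$$
Replacing $h(u/\sigma)$ by $w(u)$ changes this by $O(\sigma^{-3}L^3)$. The double integral then equals $h(0)\{e^{-\nu a}\cL_g(\nu)-1\}/\nu$, or $h(0)\{\int vg(v)dv-a\}$ if $\nu=0$. This is the same for $\tilde g_n$ and $g_0$, by (\ref{P}) at $s=0$ or by the condition on first moments. Passing from $\tilde g_n$ to $g_n$ changes it by $O(L\eta_n)$.

Together with (\ref{D2}), this shows that the probabilities of $(1,1)$ and $(0,0)$ differ between $g_n$ and $g_0$ by $O(\sigma^{-3}L^3+L\eta_n/\sigma)$. Under $g_0$ both probabilities are at least $c$. For example, $(1,1)$ occurs whenever $c_0\sigma<\tau<2c_0\sigma$ and both errors are positive. So the concordant responses contribute $O(\sigma^{-6}+\eta_n^2/\sigma^2)$, which is negligible. $\Box$

\medskip
We will apply Lemma A4 to log-concave densities $g_n$ whose means $\mu_n$ tend to $0$ and whose standard deviations $s_n$ tend to $1$. If $G_n$ is the distribution function of $g_n$, define $\omega_n$ by
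\begin{equation}
\btheta_n=\btheta/s_n,\qquad F_n(u)=G_n(\mu_n+s_nu),\qquad h_n(y)=s_nh(s_ny+\mu_n/\sigma).\label{STD}
\end{equation}
This only changes the origin and unit of the latent scale. Hence $P_{\omega_n}=P_{g_n}$ and $R(\omega_n)=G_n\{G_n^{-1}(p)+\lambda\}$. The inequalities defining $\Omega$ are strict, so $\omega_n\in\Omega$ for large $n$.

\medskip
{\bf Proof of Theorem 3:} Let $g_0=F_0'$. This density is positive and log-concave, and $g_0(v)\le Ce^{-\pi|v|/\sqrt6}$ with $\pi/\sqrt6>1$. Put $u_n=2\nu^{-1}\log\cL_{g_0}(\nu)$, with $u_n=0$ if $\nu=0$. Since $g_0$ has mean zero, $u_n\to0$. Define
$$
g_n(v)=\frac{e^{\nu(u_n-v)}g_0(u_n-v)}{\cL_{g_0}(\nu)},\qquad\mbox{so that}\qquad
\cL_{g_n}(s)=\frac{e^{su_n}\cL_{g_0}(\nu-s)}{\cL_{g_0}(\nu)}.
$$
This is a log-concave density with $\|g_n\|_*=O(1)$. It is a partner of $g_0$, because $e^{\nu u_n}=\cL_{g_0}(\nu)^2$ and because its mean is zero when $\nu=0$. Lemma A4 with $\eta_n=0$ gives $H^2=O(\sigma^{-5})$. By dominated convergence, $g_n(v)$ converges to $g_0(-v)$ in $L^1$, and its first two moments converge as well. Now apply (\ref{STD}). $\Box$

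\medskip
{\bf Proof of Theorem 4:} The Airy function solves $\Ai''(y)=y\Ai(y)$ and is bounded by $1$ in absolute value on $\mathbb R$. On $[0,\infty)$ it is positive, and it and its derivative decay faster than exponentially. It satisfies $\int e^{sy}\Ai(y)\,dy=e^{s^3/3}$ for ${\rm Re}\,s>0$ (Olver {\it et al.}, 2010, Chapter 9, in particular 9.10.13).

The function $\Ai'(y)^2-y\Ai(y)^2$ has derivative $-\Ai(y)^2$ and vanishes at $+\infty$, so it is positive. It equals $-\Ai^2(\log\Ai)''$ on $[0,\infty)$. Thus $\Ai$ is log-concave there.

Write $\kappa=\kappa_n\to0$, and put
$$
r=\frac1\kappa-\frac\nu2,\qquad \ell=\Big(\frac\kappa2\Big)^{1/3},\qquad v_0=\frac{\kappa\nu^2}{12}-\frac{\kappa r^2}{2},
$$
$$
\tilde g_n(v)=\frac1\ell\exp\Big\{-\frac{\kappa r^3}{6}+r(v-v_0)\Big\}\Ai\Big(\frac{v-v_0}{\ell}\Big).
$$
For ${\rm Re}\,s>-r$,
\begin{equation}
\cL_{\tilde g_n}(s)=\exp\Big[v_0s+\frac\kappa6\{(s+r)^3-r^3\}\Big]
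=\exp\Big\{\frac{s^2}{2}+\frac\kappa6\,s\Big(s-\frac\nu2\Big)(s-\nu)\Big\}.\label{AIRY}
\end{equation}
The product $s(s-\nu/2)(s-\nu)$ vanishes at $0$ and changes sign under $s\mapsto\nu-s$. When $\nu=0$, the first moment of $\tilde g_n$ is zero. So $\tilde g_n$ is a partner of $g_0=\phi$.

Let $g_n$ be the restriction of $\tilde g_n$ to $[v_0,\infty)$, normalized to integrate to $1$. It is a log-concave density. The discarded part satisfies
$$
\int_{-\infty}^{v_0}e^{2|v|}|\tilde g_n(v)|\,dv\le\frac{\exp(-\kappa r^3/6+2|v_0|)}{\ell(r-2)}=\exp\Big\{-\frac{1+o(1)}{6\kappa^2}\Big\}.
$$
Together with (\ref{AIRY}) at $s=\pm2$, this gives
\begin{equation}
\int e^{2|v|}g_n(v)\,dv\le C,\qquad \eta_n=\|g_n-\tilde g_n\|_*\le e^{-1/(7\kappa^2)}=\sigma/n.\label{ETA}
\end{equation}

For real $s$, (\ref{AIRY}) yields
$$
\big|\cL_{\tilde g_n}(is)-e^{-s^2/2}\{1+\kappa(is)^3/6\}\big|\le C(\kappa^2+\kappa|\nu|)(|s|+s^6)e^{-s^2/4}.
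$$
By Fourier inversion, $\tilde g_n\to\phi$ uniformly, so (\ref{ETA}) implies $\|g_n-\phi\|_*\to0$. Lemma A4 now gives
$$
nH^2(P_{g_n},P_\phi)=o(n/\sigma^5+1)=o(1),
$$
which proves the claim about total variation.

The inversion formula for distribution functions, with $\eta_n=o(\kappa)$, gives
$$
G_n(u)=\Phi(u)-\frac\kappa6(u^2-1)\phi(u)+o(\kappa)
$$
uniformly in $u$. Therefore $G_n^{-1}(p)=q+\kappa(q^2-1)/6+o(\kappa)$, and
$$
G_n\{G_n^{-1}(p)+\lambda\}=\Phi(q+\lambda)+\frac\kappa6\{q^2-(q+\lambda)^2\}\phi(q+\lambda)+o(\kappa).
$$
Applying (\ref{STD}) completes the proof. $\Box$

\medskip
The next lemma uses Sapogov's theorem in the following form (Bobkov {\it et al.}, 2015, Theorem 2.1). Suppose that two independent variables have mean $0$ and variance $1$, and that their sum is within Kolmogorov distance $\eta<1$ of $N(0,2)$. Then each is within Kolmogorov distance $C\{\log(1/\eta)\}^{-1/2}$ of $N(0,1)$, with $C$ absolute.

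\medskip
{\bf Lemma A5.} In the setting of Lemma A2, suppose that $F^*=\Phi$. If $\delta_0\le c$, then $|R-R^*|\le C\{\log(1/\delta_0)\}^{-1/2}$. If $\delta_1\le c$, then $|R-R^*|\le C\delta_1^\zeta$.

\medskip
{\bf Proof:} We first show that, for $j=0,1$ and small $\delta_j$,
\begin{equation}
\|\chi_j\|_\infty+\int|\chi_j(t)|\,dt\le C\delta_j^\zeta.\label{CHI}
\end{equation}
Let $l\in\{0,j\}$, so that $N[\chi_l(T^*)]\le C\delta_j$. Let $L\ge2$ and $|t|\le L$. There is a point $\bz_0$ on the first coordinate axis, with $|\bz_0|\le CL$, at which $T^*=t$ for $d=1$. On the cube of side $c|\chi_l(t)|$ centered at $\bz_0$, the bounded Lipschitz function $\chi_l(T^*)$ keeps its sign and at least half of its size. Integrating over this cube gives
$$
|\chi_l(t)|^{k+1}\le Ce^{CL^2}\delta_j.
$$
Taking $L=c\{\log(1/\delta_j)\}^{1/2}$ with $c$ small, we get $|\chi_l|\le C\delta_j^\zeta$ on $[-L,L]$.

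Since $F^*=\Phi$, we have $\psi_0^*(1-L)\le Ce^{-(L-1)^2/4}\le C\delta_j^\zeta$. The bound on $\chi_0(1-L)$ then gives the same estimate for $\rho^{-1}\psi_0\{\rho(1-L)\}$. The functions $\psi_0$ and $\psi_0^*$ are increasing and $\chi_j$ is even. So (\ref{TAIL}), applied to $V_1/\rho$ and $V_1^*$, extends the bound $|\chi_j(t)|\le C\delta_j^\zeta$ to $|t|>L$. Taking the geometric mean with $|\chi_j(t)|\le Ce^{-c|t|}$ proves (\ref{CHI}).

Dividing the first identity in (\ref{FT}) by $s^2$ and letting $s\to0$ gives $\int\chi_0=\rho^{-2}-1$. Hence
\begin{equation}
|\rho-1|+|\btheta-\btheta^*|\le C\delta_0^\zeta.\label{RHO}
\end{equation}
Also $|\Phi\{F^{-1}(p)\}-p|\le\|F-\Phi\|_\infty$, which implies
\begin{equation}
|R-R^*|\le C(\|F-\Phi\|_\infty+|\lambda-\lambda^*|).\label{RR}
\end{equation}

The derivative $\chi_0'$ is the difference between the distribution functions of $\Delta/\rho$ and $N(0,2)$. It is $C$-Lipschitz, so $\|\chi_0'\|_\infty\le C\|\chi_0\|_\infty^{1/2}$. By (\ref{CHI}) and (\ref{RHO}), $\Delta$ is within Kolmogorov distance $C\delta_0^\zeta$ of $N(0,2)$. Sapogov's theorem for $V_1$ and $-V_2$, together with (\ref{RR}), proves the first assertion.

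For the second, let $\eta=C\delta_1^\zeta$ bound both $\int|\chi_0|$ and $\int|\chi_1|$. By (\ref{FT}),
$$
\big||\varphi(s)|^2-e^{-s^2}\big|\le\eta s^2,\qquad |{\rm Im}(\varphi'\bar\varphi)(s)|\le\eta s^2.
$$
If $s^2\le\frac12\log(1/\eta)$ and $\eta$ is small, then $|\varphi(s)|^2\ge\eta^{1/2}/2$. Integrating $(\arg\varphi)'$ gives $|\arg\varphi(s)|\le\eta^{1/2}|s|^3$, and hence
$$
|\varphi(s)-e^{-s^2/2}|\le\eta^{1/2}(|s|+|s|^3).
$$
For the remaining $s$ with $|s|\le\eta^{-1/4}$, both $|\varphi(s)|$ and $e^{-s^2/2}$ are at most $2\eta^{1/4}$. By Esseen's smoothing inequality (Feller, 1971, Section XVI.3), the Kolmogorov distance from $V_1/\rho$ to $N(0,1)$ is at most
$$
C\int_{|s|\le\eta^{-1/4}}\frac{|\varphi(s)-e^{-s^2/2}|}{|s|}\,ds+C\eta^{1/4}\le C\eta^{1/4}\log(1/\eta).
$$
Now use (\ref{RHO}) and (\ref{RR}). $\Box$

\medskip
{\bf Proof of Theorem 5:} Honesty follows from Lemma A1 and Markov's inequality. For the same reason, for any $B_n\to\infty$ the following holds with probability at least $1-C/B_n$ under $\omega_0$: every $\omega$ retained in the definition of $\hat I_n$ satisfies
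$$
\|S_\omega-S_{\omega_0}\|\le\varepsilon:=B_n\sqrt{\sigma/n}.
$$
Outside this event we use $|\hat I_n|\le1$. For (a), take $B_n=(n/\sigma^5)^{1/4}$, so that $\delta_1=(\sigma^5/n)^{1/4}+\sigma^{-1}$. For (b), take $B_n=(n/\sigma)^{1/4}$, so that $\delta_0=(\sigma/n)^{1/4}+\sigma^{-1}$. In each case this quantity and $1/B_n$ are polynomially small, and Lemma A5 with $\omega^*=\omega_0$ gives the claim.

For (c), let $\omega_n$ be as in Theorem 4. The total variation distance tends to zero, so under $\omega_0$ an honest interval contains both $R(\omega_0)$ and $R(\omega_n)$ with probability at least $1-2\gamma-o(1)$. Its expected length is therefore at least $\{1-2\gamma-o(1)\}|R(\omega_n)-R(\omega_0)|$. Finally, $\kappa_n\sqrt{\log n}\to\{7(1-\alpha)\}^{-1/2}$. $\Box$

\medskip
{\bf Proof of Theorem 6:} The coupling in the proof of Theorem 1 applies to triples. It gives necessity when we choose two points with the same $h$ and different $R$ or $F$.

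For sufficiency, write $\bx=(\bx^A,\bx^B,\bx^C)$, and append to $\hat S$ the statistics
$$
\frac\sigma n\sum_{i=1}^nI\{\bx_i\in J,\ D_i=1,\ (Y_i^A,Y_i^B,Y_i^C)=(1,0,0)\},
$$
indexed by rectangles $J\subset\mathbb R^{3k}$. Define $\hat\omega$ by (\ref{EST}) for this enlarged family. Lemma A1 holds with the same proof. It remains to show that $\|S_\omega-S_{\omega^*}\|\to0$ now forces $\|F-F^*\|_\infty\to0$.

Pass to a subsequence on which $\btheta,\btheta^*,F,F^*,h(0),h^*(0)$ converge. By Lemma A3, the limits satisfy $\btheta=\btheta^*$ and $h(0)=h^*(0)$. Let $V_1,V_2,V_3$ be independent with distribution $F$, and put
$$
\Psi(t_2,t_3)=E\big[\min\{t_2-(V_1-V_2),\ t_3-(V_1-V_3)\}\big]_+.
$$
Given the errors, the response $(1,0,0)$ occurs when $\tau$ lies in an interval. Since $h$ is Lipschitz, integrating over this interval gives
$$
\sigma P\{(1,0,0)\mid\bx,D=1\}=h(0)\,\Psi\{\bbeta'(\bx^A-\bx^B)+\lambda,\ \bbeta'(\bx^A-\bx^C)+\lambda\}+O\{\sigma^{-1}(1+|\bx|)^2\}.
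$$
The density of $\bx$ is positive, and the two arguments range over $\mathbb R^2$. Dominated convergence and continuity therefore give $\Psi=\Psi^*$ in the limit.

The derivative of $\Psi$ in the direction $(1,1)$ is the joint distribution function of $(V_1-V_2,V_1-V_3)$. For $j\ge2$, the joint cumulant of order $(j-1,1)$ of this pair is the $j$th cumulant of $V_1$. Hence $F$ and $F^*$, which have mean zero, have the same moments. Their tails are exponentially bounded, so $F=F^*$. Uniform consistency of $\hat F$ and $\hat R$ follows as in the proof of Theorem 1. $\Box$

\section*{References}
\begin{description}
\item Bartelt, H., Lohmann, A.W., Wirnitzer, B., 1984. Phase and amplitude recovery from bispectra. {\sl Applied Optics.} {\bf 23}, 3121--3129.
\item Bobkov, S.G., Chistyakov, G.P., G\"otze, F., 2015. Regularized distributions and entropic stability of Cramer's characterization of the normal law. arXiv:1504.02961.
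\item Chamberlain, G., 2010. Binary response models for panel data: identification and information. {\sl Econometrica.} {\bf 78}(1), 159--168.
\item Cule, M., Samworth, R., 2010. Theoretical properties of the log-concave maximum likelihood estimator of a multidimensional density. {\sl Electronic Journal of Statistics.} {\bf 4}, 254--270.
\item Feller, W., 1971. {\sl An Introduction to Probability Theory and Its Applications, Vol. II}, 2nd ed. Wiley, New York.
\item Fosgerau, M., Nielsen, S.F., 2010. Deconvoluting preferences and errors: a model for binomial panel data. {\sl Econometric Theory.} {\bf 26}, 1846--1854.
\item Gao, W., Bergsma, W., Yao, Q., 2017. Estimation for dynamic and static panel probit models with large individual effects. {\sl Journal of Time Series Analysis.} {\bf 38}, 266--284.
\item Kotlarski, I., 1967. On characterizing the gamma and the normal distribution. {\sl Pacific Journal of Mathematics.} {\bf 20}, 69--76.
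\item Lewbel, A., 2000. Semiparametric qualitative response model estimation with unknown heteroscedasticity or instrumental variables. {\sl Journal of Econometrics.} {\bf 97}, 145--177.
\item Li, T., Vuong, Q., 1998. Nonparametric estimation of the measurement error model using multiple indicators. {\sl Journal of Multivariate Analysis.} {\bf 65}, 139--165.
\item Lov\'asz, L., Vempala, S., 2007. The geometry of logconcave functions and sampling algorithms. {\sl Random Structures and Algorithms.} {\bf 30}, 307--358.
\item Low, M.G., 1997. On nonparametric confidence intervals. {\sl The Annals of Statistics.} {\bf 25}, 2547--2554.
\item Maloshevskii, S.G., 1968. Sharpness of an estimate of N. A. Sapogov on the stability problem of Cram\'er's theorem. {\sl Theory of Probability and Its Applications.} {\bf 13}, 494--496.
\item Manski, C.F., 1987. Semiparametric analysis of random effects linear models from binary panel data. {\sl Econometrica.} {\bf 55}(2), 357--362.
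\item Olver, F.W.J., Lozier, D.W., Boisvert, R.F., Clark, C.W. (eds.), 2010. {\sl NIST Handbook of Mathematical Functions.} Cambridge University Press.
\item Tsybakov, A.B., 2009. {\sl Introduction to Nonparametric Estimation.} Springer, New York.
\item van der Vaart, A.W., Wellner, J.A., 1996. {\sl Weak Convergence and Empirical Processes.} Springer, New York.
\item Wang, J., Gao, W., Tang, M.-L., 2017. Estimation of treatment effects for heterogeneous matched pairs data with probit models. arXiv preprint, November 2017.
\end{description}

\end{document}
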